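# Optimal Rates in Function-on-Function Regression Are Not Determined by the Reproducing Kernel and the Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax prediction rates in functional linear regression are usually read off from the reproducing kernel and the predictor covariance. For a functional response, Sun, Du, Wang and Ma (2018) state the rate $n^{-2r/(2r+1)}$ when an operator built from these two has eigenvalues of order $k^{-2r}$. We show that the rate can depend on the entire law of the predictor, and we determine how.

We fix the predictor covariance, a Gaussian error process, and a tensor product kernel that contains a scalar-response problem of the stated difficulty. The predictor has i.i.d. standardized scores, whose law $\mu$ has a finite fourth moment, and the coefficient function ranges over the unit ball. A function $\gamma(\mu)$ with values in $[2r/(2r+1),1]$ is the minimax exponent of some continuous kernel with the same eigenvalue order if and only if it does not increase under normalized weighted sums of independent copies and its epigraph is a countable union of closed sets. The kernel need not be a product, but it can be taken uniformly close to the given one.

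In particular, for one kernel the stated rate is optimal for Gaussian scores and improves to $1/n$ for every other score law. For another kernel the reverse holds. We also prove that all score laws share one rate when the signal-to-noise ratio is bounded over all response directions.

## 1 Introduction

Second moments govern the known optimality theory of functional linear regression. For a scalar response, Cai and Yuan (2012) showed that the minimax prediction rate is determined by the reproducing kernel $K$ and the covariance $C$ of the predictor. The rest of the predictor law enters only through a bound on kurtosis. Sun et al. (2018) carried this principle over to the centered model

$$Y_i(t)=\int_0^1\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n. \tag{1}$$

They combined $K$ and $C$ into an operator $\Pi$ and stated matching bounds of order $n^{-\gamma_0}$, with $\gamma_0=2r/(2r+1)$, when the eigenvalues of $\Pi$ are of order $k^{-2r}$. We ask how far this rate can be improved, and for which predictors. Two examples motivate the question.

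**Example 1.1 (Uniform and Gaussian scores).** The first simulation design of Sun et al., without its truncation, is $X=\sum_b b^{-1}Z_b\vartheta_b$. Here $\{\vartheta_b\}$ is the cosine basis up to signs, and the scores $Z_b$ are i.i.d. uniform with mean zero and variance one. Replacing them by Gaussian scores preserves $C$, $\Pi$ and the moment condition. Existing theory suggests that it also preserves the optimal rate.

**Example 1.2 (Averaged curves).** For a unit vector $a\in\mathbb R^m$, let $\mu_a$ be the law of $\sum_i a_i\xi_i$, where the $\xi_i$ are i.i.d. with law $\mu$. We call $\mu_a$ an *average* of $\mu$. If the errors are Gaussian and the scores have law $\mu$, then $\sum_i a_i(X_i,Y_i)$ follows (1) with the same error law and with score law $\mu_a$. So $\mu_a$ cannot have a faster polynomial rate than $\mu$.

We show that the suggestion in Example 1.1 fails for general kernels. Apart from a topological condition, Example 1.2 gives the only relation between the exponents in $[\gamma_0,1]$ of different score laws.

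Minimax rates for functional responses have been obtained in several settings. Lian (2015) regularized in $s$ only, and Wang et al. (2022) added vector predictors. Dette and Tang (2024) treated white noise errors, Zhang et al. (2025) studied kernels in operators, and Yan and Yao (2026) treated discretely sampled curves with tensor product kernels. In each of these results the predictor law affects the exponent only through second moments.

The closest work on the role of the full design law is by Mourtada (2022) and Pathak et al. (2024). They express minimax risks in linear models through the law of the sample information matrix, so that higher moments can affect the risk. We know of no earlier example in which two fixed predictors with the same covariance and i.i.d. sub-Gaussian scores have different minimax exponents.

Our construction borrows the idea of linear secret sharing (Shamir, 1979; Karchmer and Wigderson, 1993). We perturb a tensor product kernel so that a faint, masked copy of each coefficient appears in the response at high frequencies. A predictor curve from a prescribed set removes the mask. Curves that span one of a prescribed family of subspaces leave it in place. Under Condition A of Section 2, with fixed Gaussian errors and i.i.d. scores of finite fourth moment, we obtain the following.

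1. We characterize the possible minimax exponents with values in $[\gamma_0,1]$, as functions of the score law.
2. We characterize the sets of score laws on which the rate $n^{-\gamma_0}$ can be optimal.
3. Any two score laws that are not equal up to reflection have, for some kernel, the two extreme rates $n^{-\gamma_0}$ and $n^{-1}$.
4. None of this can happen when the signal-to-noise ratio is bounded.

Our kernels are built for this purpose and depend on $C$ and on the error covariance. Sun et al. take $K$ to be a product when deriving their algorithm, but state their rates through $\Pi$ alone. Our results concern that general formulation, with fully observed curves.

Section 2 constructs the kernels and an estimator. Section 3 states the main theorems, Section 4 applies them, and Section 5 concludes. Proofs are given in the Supplementary Material at the end.

## 2 Construction of the Kernel and the Estimator

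Fix a continuous covariance $C$ with eigenvalues $c_1\ge c_2\ge\dots>0$ and orthonormal eigenfunctions $\vartheta_b$. Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero, variance one and finite fourth moment $m_4(\mu)$. The predictors are

$$X_i=\sum_{b\ge1}c_b^{1/2}Z_{ib}\vartheta_b,\qquad Z_{ib}\ \text{i.i.d. with law }\mu\in\mathcal P.$$

Write $Z_i=(Z_{ib})_{b\ge1}$, and $Z_i^{(D)}$ for its first $D$ entries. With $\kappa_\mu=\max\{3,m_4(\mu)\}$ we have $\mathbb E\langle u,Z_i\rangle^4\le\kappa_\mu\|u\|^4$ for $u\in\ell_2$. This implies the moment condition of Sun et al. The errors are i.i.d. centered Gaussian elements of $L_2[0,1]$, independent of the predictors, with a fixed covariance operator $\Sigma$.

We give $\mathcal P$ the weak topology. On $\mathcal P$ it is metrized by the quadratic Wasserstein distance $W$, and each set $\{m_4\le N\}$ is compact.

Let $\mathbb H$ be the space of Hilbert–Schmidt operators from $\ell_2$ to $L_2[0,1]$. Let $T\beta\in\mathbb H$ have $b$th column $c_b^{1/2}\int\beta(\cdot,s)\vartheta_b(s)\,ds$. Then (1) reads

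$$Y_i=\Theta Z_i+\epsilon_i,\qquad \Theta=T\beta,$$

and the excess prediction risk of $\hat\beta$ is $\|T\hat\beta-\Theta\|^2$. Since $T$ has dense range, it suffices to estimate $\Theta$ in $\mathbb H$. The operator of Sun et al. is $\Pi=K^{1/2}T^*TK^{1/2}$, and we denote its eigenvalues by $\rho_k(K)$.

For $V\in\mathbb H$ and $n\ge2$, the *moment estimate* $(n-1)^{-1}\sum_{i=2}^n\langle Y_i,VZ_i\rangle$ is unbiased for $\langle\Theta,V\rangle$. By the Cauchy–Schwarz inequality its variance is at most

$$\kappa_\mu\|V\|^2\,\mathbb E\|Y\|^2/(n-1). \tag{2}$$

If $V=g\otimes u$ with $\|g\|=1$, then $\mathbb E\|Y\|^2$ may be replaced by $\mathbb E\langle Y,g\rangle^2$.

**Condition A.** We are given a product $K_0=K_y\otimes K_x$ of continuous kernels with two properties.

- **(A1)** Both $\rho_j(K_0)$ and the eigenvalues $\tau_j$ of $K_x^{1/2}CK_x^{1/2}$ are of order $j^{-2r}$.
- **(A2)** $\mathcal H(K_y)$ contains a function $e$ with $\|e\|_2=1$ that lies in the range of $\Sigma^{1/2}$.

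In Example 1.1, Condition A holds with $r=3$ and $e=1$ if $K_x=\sum b^{-4}\vartheta_b\otimes\vartheta_b$, $K_y=\sum b^{-8}\vartheta_b\otimes\vartheta_b$, and the errors are stationary Ornstein–Uhlenbeck processes.

Take the singular value decomposition of the map $\psi\mapsto(c_b^{1/2}\langle\psi,\vartheta_b\rangle)_b$ from $\mathcal H(K_x)$ to $\ell_2$. It sends orthonormal functions $\psi_j$ to $\tau_j^{1/2}u_j$, with the $u_j$ orthonormal. Extend $e_1=e$ to an orthonormal basis $\{e_k\}$ of $L_2[0,1]$. Every $\beta_0\in\mathcal H(K_0)$ then satisfies

$$T\beta_0=\sum_{k,j}\theta_{kj}\,e_k\otimes u_j,\qquad \sum_j\theta_{1j}^2/\tau_j\le\|K_ye\|_{K_y}^2\|\beta_0\|_{K_0}^2. \tag{3}$$

The bound is Bessel's inequality, because $\theta_{1j}=\tau_j^{1/2}\langle\beta_0,K_ye\otimes\psi_j\rangle_{K_0}$.

### 2.1 The Locking Theorem

A simple case conveys the idea. Split a coefficient into many random summands and display each one multiplied by a different score. If the scores never vanish, one curve reveals the sum. If they have an atom at zero and there are enough summands, some summand is missed by all $n$ curves, and the sum stays hidden. The next theorem replaces the atom at zero by an arbitrary family of subspaces. For $x\in\mathbb R^D$ write $|x|=\|x\|/\sqrt D$.

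**Theorem 2.1.** *Let $\mathcal L$ be a nonempty family of linear subspaces of $\mathbb R^D$, and let $0<h,\varepsilon\le1$. Let $A\subset\mathbb R^D$ satisfy $|x|\le2$ and $|x-y|\ge2h$ whenever $x\in A$ and $y\in L\in\mathcal L$. Then there are integers $p,q$, a linear map $\Lambda$ from $\mathbb R\times\mathbb R^q$ to the $p\times D$ matrices, and a bounded continuous map $v:A\to\mathbb R^p$ with the following properties.*

*(i) For all $x\in A$ and all $(\theta,w)$,*
$$|v(x)^\top\Lambda(\theta,w)x-\theta|\le\varepsilon\|w\|.$$

*(ii) For each $L\in\mathcal L$ there is $w_L\in\mathbb R^q$ with $\sqrt q\,\|w_L\|_1\le\varepsilon^2$ such that, for all $x\in L$ and all $(\theta,w)$,*
$$\Lambda(\theta,w)x=\Lambda(0,w-\theta w_L)x.$$

We call $\Lambda$ a *lock*. By (i), an input from $A$ reveals $\theta$ accurately. By (ii), inputs from $L$ confound $\theta$ with a very small shift of the nuisance vector $w$.

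We now choose $A$ and $\mathcal L$ to distinguish score laws. Let $G\subset\mathcal P$ be compact, possibly empty, and put

$$G^m=\{\mu_a:\mu\in G,\ a\in\mathbb R^m,\ \|a\|=1\}.$$

Let $\mathcal C$ consist of the point mass at zero and all positive rescalings of laws in $G^m$. For $x\in\mathbb R^D$, let $d(x)$ be the $W$-distance from the empirical law of the entries of $x$ to $\mathcal C$. Define

$$A_{N,D}=\{x:|x|\le2,\ d(x)\ge4/N\},\qquad \mathcal L_{N,D}=\{L:d(y)\le|y|/N\text{ for all }y\in L\}.$$

**Lemma 2.2.** *(i) These sets satisfy the assumptions of Theorem 2.1 with $h=1/N$.*

*(ii) For fixed $N$, as $D\to\infty$,*
$$\sup_{\mu\in G}\mathbb P\big\{\operatorname{span}(Z_1^{(D)},\dots,Z_m^{(D)})\notin\mathcal L_{N,D}\big\}\to0.$$

*(iii) If $\mu\in\mathcal P\setminus G^m$ and $D_N\to\infty$, then almost surely $Z_1^{(D_N)}\in A_{N,D_N}$ for all large $N$.*

### 2.2 The Perturbed Kernel

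The inputs are a number $\delta>0$ and compact sets $G_{kj}\subset\mathcal P$ for $(k,j)\ne(1,1)$. We attach locks $N=1,2,\dots$ to every coefficient $\theta_{kj}$ except $\theta_{11}$. Enumerate the triples $(k,j,N)$ by $\alpha=1,2,\dots$, and put $\varepsilon_\alpha=2^{-\alpha-3}$.

For each $l\ge1$, choose a unit vector orthogonal to $e$ in the span of $\cos(2l\pi t)$ and $\cos((2l+1)\pi t)$. These *carriers* are continuous, orthonormal and bounded by 2. The $T$-image of the unit ball of $\mathcal H(K_0)$ is compact, and $\Sigma$ has finite trace. Hence, along the sequence of carriers $g$,

$$\sup_{\|\beta_0\|_{K_0}\le1}\mathbb E\langle(T\beta_0)Z_1+\epsilon_1,g\rangle^2\to0. \tag{4}$$

The left side does not depend on $\mu$. For each $\alpha=(k,j,N)$ in turn we make three choices.

**The lock.** Apply Lemma 2.2 with $G=G_{kj}$ and $m=2^j$. Choose $D_\alpha\ge N$ so that the supremum in (ii) is at most $\varepsilon_\alpha$, and call the resulting sets $A_\alpha$ and $\mathcal L_\alpha$. Theorem 2.1 with $\varepsilon=\varepsilon_\alpha$ gives $p_\alpha,q_\alpha,\Lambda_\alpha,v_\alpha$. Let $M_\alpha\ge1$ bound $\|v_\alpha\|$, and put $R_\alpha=\sum_{\alpha'\le\alpha}(q_{\alpha'}+1)$.

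**The amplitude.** For carriers $g_{\alpha1},\dots,g_{\alpha p_\alpha}$ define

$$S_\alpha(\beta_0,w_\alpha)(t,s)=\sigma_\alpha\sum_{a\le p_\alpha}\sum_{b\le D_\alpha}\Lambda_\alpha(\theta_{kj},w_\alpha)_{ab}\;g_{\alpha a}(t)\,c_b^{-1/2}\vartheta_b(s).$$

Choose $\sigma_\alpha>0$ so small that, whichever carriers are used, the norm of $S_\alpha$ as a map into the continuous functions satisfies

$$\|S_\alpha\|\le\delta\,2^{-R_\alpha}/D_\alpha. \tag{5}$$

**The carriers.** By (4), we can choose distinct carriers, not used before, so that the vector $\zeta_\alpha=(\langle(T\beta_0)Z_1+\epsilon_1,g_{\alpha a}\rangle)_a$ satisfies

$$\mathbb E\|\zeta_\alpha\|^2\le\varepsilon_\alpha^2\min\{1/D_\alpha,\ \sigma_\alpha^2/M_\alpha^2\}\qquad\text{whenever }\|\beta_0\|_{K_0}\le1. \tag{6}$$

On the Hilbert space $\mathcal W=\mathcal H(K_0)\oplus\bigoplus_\alpha\mathbb R^{q_\alpha}$ define

$$\Phi(\beta_0,w)=\beta_0+\sum_\alpha S_\alpha(\beta_0,w_\alpha).$$

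The range of $\Phi$, with the quotient norm, is a reproducing kernel Hilbert space $\mathcal H(K)$. Its unit ball is the image of the unit ball of $\mathcal W$.

**Proposition 2.3.** *Under Condition A, the kernel $K$ is continuous, $\|K-K_0\|_\infty\le2\delta\|K_0\|_\infty^{1/2}+\delta^2$, and $\rho_k(K)\asymp k^{-2r}$.*

### 2.3 Estimation Algorithm

For $\beta=\Phi(\beta_0,w)$, decompose

$$\Theta=\sum_j\theta_{1j}\,e\otimes u_j+\Theta'+\Theta''.$$

Here $\Theta'$ collects the terms of (3) with $k\ge2$, and $\Theta''$ comes from the locks. Let $\mathbf 1_b$ be the standard basis of $\ell_2$. Let $P$ project onto the closed span of the $g_{\alpha a}\otimes\mathbf 1_b$, over all $\alpha$, $a\le p_\alpha$ and $b\le D_\alpha$. The carriers are orthogonal to $e$, so $\theta_{1j}=\langle\Theta,e\otimes u_j\rangle$ and $\Theta''=P\Theta-P\Theta'$. The first response curve provides the vectors

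$$Y_{1\alpha}:=(\langle Y_1,g_{\alpha a}\rangle)_a=\sigma_\alpha\Lambda_\alpha(\theta_{kj},w_\alpha)Z_1^{(D_\alpha)}+\zeta_\alpha. \tag{7}$$

The estimator has three steps, none of which uses $\mu$.

1. Call lock $\alpha$ *open* if $Z_1^{(D_\alpha)}\in A_\alpha$, and in that case compute $\sigma_\alpha^{-1}v_\alpha(Z_1^{(D_\alpha)})^\top Y_{1\alpha}$. If infinitely many locks attached to $\theta_{kj}$ are open, estimate $\theta_{kj}$ by the limit of these numbers. Let $U$ be the set of $j$ for which $\theta_{1j}$ has only finitely many open locks.
2. Choose $J$ to minimize $|U\cap[1,J]|/n+J^{-2r}$ over $1\le J\le\lceil n^{1/(2r)}\rceil$. For $j\in U$, estimate $\theta_{1j}$ by its moment estimate if $j\le J$, and by zero otherwise.
3. Estimate $\Theta'$ from Step 1. Estimate each coordinate of $P\Theta$ by its moment estimate, and obtain $\Theta''$ from $\Theta''=P\Theta-P\Theta'$.

If $n=1$, or if a required limit or series does not exist, the estimator is zero.

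## 3 Optimal Mean Prediction Risk

For a continuous kernel $K$ and $\mu\in\mathcal P$, let

$$\mathfrak M_n(K,\mu)=\inf_{\hat\beta}\ \sup_{\|\beta\|_K\le1}\mathbb E\|T(\hat\beta-\beta)\|^2,$$

where the estimator may use $K$, $C$, $\Sigma$ and $\mu$. Sun et al. state their bounds in probability and over all of $\mathcal H(K)$. We use the unit ball because the bias of a penalized estimator grows with $\|\beta\|_K$. By Markov's inequality, their lower bound fails on this ball whenever $\mathfrak M_n=o(n^{-\gamma_0})$. Constants in $\asymp$ and $O(\cdot)$ may depend on everything except $n$.

We first record the constraints that every kernel obeys.

**Theorem 3.1.** *Let $K$ be a continuous kernel.*

*(i) $\mathfrak M_{mn}(K,\mu)\le\mathfrak M_n(K,\mu_a)$ for every unit vector $a\in\mathbb R^m$.*

*(ii) For each $n$, the function $\mu\mapsto\mathfrak M_n(K,\mu)$ is upper semicontinuous on $\mathcal P$.*

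*(iii) If $\rho_k(K)\asymp k^{-2r}$, then $\mathfrak M_n(K,\mu)=O(n^{-\gamma_0})$ for every $\mu\in\mathcal P$.*

The main theorem shows that there are no other constraints on exponents up to the parametric one. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 3.2.** *Assume Condition A, and let $\gamma:\mathcal P\to[\gamma_0,1]$ be any function. There is a continuous kernel $K$ with $\rho_k(K)\asymp k^{-2r}$ and*

$$\mathfrak M_n(K,\mu)\asymp n^{-\gamma(\mu)}\qquad\text{for every }\mu\in\mathcal P$$

*if and only if both of the following hold.*

*(a) $\gamma(\mu_a)\le\gamma(\mu)$ for every $\mu\in\mathcal P$ and every average $\mu_a$.*

*(b) The epigraph $\{(\mu,z):z\ge\gamma(\mu)\}$ is an $F_\sigma$ subset of $\mathcal P\times[\gamma_0,1]$.*

*In that case $K$ can be taken arbitrarily close to $K_0$ in the uniform norm, and the estimator of Section 2.3 attains the rate for every $\mu$.*

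Condition (b) is mild: every lower semicontinuous function satisfies it. A single kernel serves all score laws at once, so $K$, $C$, $\Pi$ and the error law stay fixed while the exponent varies.

The theorem also identifies where the rate of Sun et al. can be optimal. Let

$$G(K)=\{\mu\in\mathcal P:\inf_n n^{\gamma_0}\mathfrak M_n(K,\mu)>0\}.$$

**Corollary 3.3.** *Assume Condition A. A set $G\subset\mathcal P$ equals $G(K)$ for some continuous kernel with $\rho_k(K)\asymp k^{-2r}$ if and only if $G$ is an $F_\sigma$ set that contains all averages of its members. The kernel can be chosen so that $\mathfrak M_n(K,\mu)\asymp1/n$ for every $\mu\notin G$.*

The last theorem supplies a hypothesis under which second moments do determine the rate. It is in the spirit of the comparison between random and population information in Pathak et al. (2024).

**Theorem 3.4.** *Let $K$ be a continuous kernel. Suppose that, for some $\varsigma<\infty$,*

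$$\operatorname{var}\langle(T\beta)Z_1,g\rangle\le\varsigma\,\operatorname{var}\langle\epsilon_1,g\rangle\qquad\text{for all }g\in L_2[0,1]\text{ and }\|\beta\|_K\le1. \tag{8}$$

*Then, for all $\mu,\nu\in\mathcal P$ and all $n$,*

$$\mathfrak M_n(K,\mu)\le40(1+\kappa_\mu\varsigma)\,\mathfrak M_n(K,\nu).$$

*The factor cannot in general be replaced by one that depends only on $\mu$ and $\nu$.*

Condition (8) is automatic for a scalar response with positive error variance. This explains why the phenomenon does not arise in the setting of Cai and Yuan (2012). A square-integrable error curve, in contrast, always has directions of arbitrarily small variance.

## 4 Examples

Condition A is assumed throughout this section. Every kernel below is continuous, has $\rho_k(K)\asymp k^{-2r}$, and may be taken arbitrarily close to $K_0$.

### 4.1 Gaussian Scores

The set $\{N(0,1)\}$ is closed and contains its averages. By Corollary 3.3, some kernel has rate $n^{-\gamma_0}$ for Gaussian scores and $1/n$ for every other law in $\mathcal P$.

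The complement of this set is open, hence $F_\sigma$. It also contains its averages, by Cramér's (1936) theorem that independent summands of a Gaussian variable are Gaussian. So another kernel has rate $1/n$ for Gaussian scores and $n^{-\gamma_0}$ for every other law in $\mathcal P$. This includes laws that match any given finite number of Gaussian moments.

In Example 1.1, replacing uniform by Gaussian scores can therefore move the optimal rate from $n^{-6/7}$ to $n^{-1}$. For another kernel it moves the rate in the opposite direction.

### 4.2 An Exponent That Measures Kurtosis

Let
$$\gamma(\mu)=\min\{1,\ \gamma_0+(m_4(\mu)-3)_+\}.$$
This function is lower semicontinuous. It satisfies (a) because $m_4(\mu_a)-3=(m_4(\mu)-3)\sum_i a_i^4$. For the resulting kernel, the minimax exponent passes through all of $[\gamma_0,1]$ as the kurtosis of the scores grows.

### 4.3 Two Arbitrary Laws

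Suppose that $\mu$ is neither $\nu$ nor its reflection. The averages of a fixed law form an $F_\sigma$ set that is closed under averaging. Corollary 3.3 therefore gives one of $\mu,\nu$ the rate $n^{-\gamma_0}$ and the other the rate $1/n$, unless each is an average of the other.

That exception cannot occur, by an argument going back to Pólya (1923). Suppose $\mu=\nu_a$ and $\nu=\mu_b$. Then $\max_i|a_i|<1$ and $\mu=\mu_{a\otimes b}$. Iterating this identity and applying Lyapunov's central limit theorem shows that $\mu$ is Gaussian. Hence $\nu=\mu_b=\mu$, a contradiction.

## 5 Conclusion

For a functional response, the eigenvalues of $\Pi$ give an upper bound on the minimax risk. No quantity computed from the kernel, the predictor covariance and the error law gives the optimal rate for all continuous kernels. Under Condition A, with i.i.d. scores and Gaussian errors, the rate $n^{-2r/(2r+1)}$ can be improved as far as $1/n$, in exactly the patterns described by Theorem 3.2.

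The construction uses response directions with very large signal-to-noise ratios, and Theorem 3.4 shows that every such example must do so. We have not characterized exponents above one, nor treated errors that are not Gaussian.

## Supplementary Material

### S.1 Proof of Theorem 2.1

Let $\mathcal Q$ be the closure of the set of orthogonal projections onto $L^\perp$, for $L\in\mathcal L$. It is compact. For $x\in A$ put $\pi_x(Q)=1-x^\top Qx/(4D)$. The assumptions give $0\le\pi_x\le1-h^2$ on $\mathcal Q$.

Fix an integer $l\ge1$. Consider the polynomials of degree at most $l$ in the entries of $Q$, restricted to $\mathcal Q$. Let $f_1,\dots,f_q$ be a basis of this space, so that $q\le(l+1)^{D^2}$. Choose Fekete points, that is, $Q_1,\dots,Q_q\in\mathcal Q$ maximizing $|\det(f_a(Q_b))|$. The maximum is positive by linear independence. By Cramer's rule, each $Q\in\mathcal Q$ has a vector $\lambda(Q)\in[-1,1]^q$ such that

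$$f(Q)=\sum_b\lambda_b(Q)f(Q_b)\qquad\text{for every polynomial }f\text{ of degree at most }l. \tag{9}$$

Put $R=q^{3/2}\varepsilon^{-2}$. Form $\Lambda(\theta,w)$ by stacking the $D\times D$ blocks

$$\Big(\theta-R\sum_bw_b\Big)I\qquad\text{and}\qquad R\sum_bw_bf(Q_b)Q_b,$$

with one block of the second kind for each monomial $f$ of degree at most $l-1$.

For (ii), let $Q$ project onto $L^\perp$ and put $w_L=\lambda(Q)/R$. Then $\sqrt q\,\|w_L\|_1\le\varepsilon^2$. By (9), the blocks of $\Lambda(1,w_L)$ are $0$ and $f(Q)Q$. They vanish on $L$, and (ii) follows by linearity.

For (i), expand $\sum_{i=0}^{l-1}\pi_x(Q)^i=\sum_fa_f(x)f(Q)$ in monomials. Let $v(x)$ have first block $x/\|x\|^2$ and remaining blocks $a_f(x)x/(4D)$. This map is continuous and bounded on $A$, because $2h\le|x|\le2$ there. Summing the geometric series gives

$$v(x)^\top\Lambda(\theta,w)x=\theta-R\sum_bw_b+R\sum_bw_b\{1-\pi_x(Q_b)^l\}.$$

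The distance from $\theta$ is at most $q^2\varepsilon^{-2}(1-h^2)^l\|w\|$. Since $q$ grows at most polynomially in $l$, this is at most $\varepsilon\|w\|$ for large $l$. ∎

### S.2 Proof of Lemma 2.2

The function $d$ is positively homogeneous and 1-Lipschitz for $|\cdot|$.

(i) The zero subspace belongs to $\mathcal L_{N,D}$. Let $x\in A_{N,D}$, and let $y$ be its projection onto some $L\in\mathcal L_{N,D}$. Then $|y|\le2$, so $|x-y|\ge d(x)-d(y)\ge2/N$.

(ii) Let $\hat\mu_D$ be the empirical law of the $D$ independent vectors $(Z_{1b},\dots,Z_{mb})$, $b\le D$. The function $\mu\mapsto\mathbb EW(\hat\mu_D,\mu^{\otimes m})$ tends to zero pointwise, by the law of large numbers and boundedness of second moments. Coupling the scores shows that it is $2\sqrt m$-Lipschitz. It therefore tends to zero uniformly on the compact set $G$.

Suppose $W(\hat\mu_D,\mu^{\otimes m})\le1/(2N)$. For every unit vector $a$, the empirical law of $y=\sum_ia_iZ_i^{(D)}$ is then within $1/(2N)$ of $\mu_a\in G^m$. Thus $d(y)\le1/(2N)$ and $|y|\ge1/2$. By homogeneity, the span belongs to $\mathcal L_{N,D}$. Markov's inequality gives (ii).

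(iii) The set $G^m$ is compact, since $W(\mu_a,\nu_b)\le W(\mu,\nu)+\|a-b\|$. If rescaled members of $G^m$ converged to $\mu$, the scale factors would tend to one, and $\mu$ would belong to $G^m$. Hence $W(\mu,\mathcal C)>0$. Almost surely, $d(Z_1^{(D)})\to W(\mu,\mathcal C)$ and $|Z_1^{(D)}|\to1$ as $D\to\infty$. This proves (iii). ∎

### S.3 Proof of Proposition 2.3

Write $\Phi=\Phi_0+S$, where $\Phi_0(\beta_0,w)=\beta_0$ and $S=\sum_\alpha S_\alpha$. By (5), $\|S\|\le\delta$.

The kernel $K$ is the inner product of the representers in $\mathcal W$ of the point evaluations of $\Phi$. The representers for $\Phi_0$, and for each finite-rank map $S_\alpha$, depend continuously on the point. Their series converges uniformly. This gives continuity and the bound on $\|K-K_0\|_\infty$.

As an operator on $L_2$, $K=\Phi\Phi^*$. Hence $\rho_k(K)=s_k(T\Phi)^2$, where $s_k$ denotes the $k$th singular value. The map $S_\alpha$ has rank at most $q_\alpha+1$. For $R_{\alpha-1}<k\le R_\alpha$, with $R_0=0$, it follows that

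$$s_k(TS)\le\|T\|\sum_{\alpha'\ge\alpha}\|S_{\alpha'}\|\le2\delta\|T\|2^{-k}.$$

Weyl's inequalities give

$$s_{2k-1}(T\Phi)\le s_k(T\Phi_0)+s_k(TS),\qquad s_k(T\Phi)\ge s_{2k-1}(T\Phi_0)-s_k(TS).$$

Since $s_k(T\Phi_0)\asymp k^{-r}$ by (A1), the result follows. ∎

### S.4 Proof of Theorem 3.1

Let $\mathcal B\subset\mathbb H$ be the $T$-image of the unit ball of $\mathcal H(K)$. It is compact and convex.

**Lemma S.1.** *Fix $n$ and $\mu$. For each $l$ and $\Theta\in\mathcal B$, let $(X^l,Y^l)$ be coupled with a pair $(X,Y)$ from the model with parameter $\Theta$, and suppose that*

$$\sup_{\Theta\in\mathcal B}\mathbb E\big(\|X^l-X\|^2+\|Y^l-Y\|^2\big)\to0.$$

*Then the minimax risk over $\mathcal B$ based on $n$ independent copies of $(X^l,Y^l)$ has upper limit at most $\mathfrak M_n(K,\mu)$.*

*Proof.* Let $\mathcal F$ be the convex set of continuous maps from $(L_2\times L_2)^n$ to $\mathcal B$, with the uniform norm. For $f\in\mathcal F$, the risk $R(f,\Theta)$ in the original model is continuous in $\Theta$, by bounded convergence. It is convex and continuous in $f$.

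Sion's (1958) theorem allows the exchange of infimum and supremum for a continuous convex–concave function on two convex sets, one of which is compact. The priors $\pi$ on $\mathcal B$ form a weakly compact convex set. Therefore

$$\inf_{f\in\mathcal F}\sup_\Theta R(f,\Theta)=\sup_\pi\inf_{f\in\mathcal F}\int R(f,\Theta)\,d\pi.$$

Fix $\pi$. Projecting an estimator onto $\mathcal B$ does not increase its risk. The projected estimator can be approximated by continuous maps in mean square under the marginal law of the data, and these maps can be projected onto $\mathcal B$ too. So the right side is at most $\mathfrak M_n(K,\mu)$.

Now fix $f\in\mathcal F$. If $\Theta_l\to\Theta$, the perturbed data under $\Theta_l$ converge in law to the original data under $\Theta$. The perturbed risk of $f$ at $\Theta_l$ thus tends to $R(f,\Theta)$, and the same holds along subsequences. By compactness of $\mathcal B$, the maximal perturbed risk of $f$ has upper limit at most $\sup_\Theta R(f,\Theta)$. Taking the infimum over $f$ proves the lemma. ∎

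For part (i) of the theorem, apply Example 1.2 to $n$ disjoint groups of $m$ observations.

For (ii), let $\mu_l\to\mu$ and couple the scores optimally and independently. The mean square distance in Lemma S.1 is then $(\operatorname{tr}C+\|\Theta\|^2)W(\mu_l,\mu)^2$, so the lemma applies.

For (iii), use moment estimates for the coordinates of $\Theta$ along the first $J$ left singular vectors of $T:\mathcal H(K)\to\mathbb H$, and set the others to zero. By (2), the risk is $O(J/n)+\rho_{J+1}(K)$. Take $J\asymp n^{1/(2r+1)}$. ∎

### S.5 Proof of Theorem 3.2

**Necessity.** Condition (a) follows from Theorem 3.1(i). The epigraph equals

$$\bigcup_{N\ge1}\bigcap_{n\ge1}\{(\mu,z):\mathfrak M_n(K,\mu)\ge n^{-z}/N\}.$$

The sets in braces are closed by Theorem 3.1(ii), which gives (b).

**Choice of the kernel.** Assume (a) and (b). The space $\mathcal P$ is a countable union of compact sets, so the epigraph is the union of an increasing sequence of compact sets $E_j$.

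Write each $j\ge2$ as $j=2^l+i-1$, with $l\ge1$ and $1\le i\le2^l$. If $i\ge2$, put

$$z_j=\frac{2r}{2r+l^{-1}\log_2i},\qquad G_{1j}=\{\mu:(\mu,z)\in E_j\text{ for some }z\le z_j\}.$$

These sets are compact. Let all other $G_{kj}$ be empty, and construct $K$ as in Section 2.2. Proposition 2.3 gives its continuity, its eigenvalue order and its closeness to $K_0$.

Fix $\mu$, and write $\gamma(\mu)=2r/(2r+\omega)$ with $\omega\in[0,1]$. Define

$$H_l=\{2^l+i-1:2\le i\le2^{l\omega}\},\qquad\text{so that }|H_l|=\lfloor2^{l\omega}\rfloor-1.$$

For $i\ge2$, the index $j=2^l+i-1$ lies in $H_l$ exactly when $\gamma(\mu)\le z_j$. We need two facts.

- **(F1)** If $k\ge2$, or if $k=1$ and $j\notin\{1\}\cup\bigcup_lH_l$, then $\mu$ is not an average of a member of $G_{kj}$. Indeed, either $G_{kj}$ is empty, or $\gamma(\mu)>z_j$ while every such average has exponent at most $z_j$ by (a).
- **(F2)** For all large $l$ and all $j\in H_l$, we have $\mu\in G_{1j}$. This holds because $(\mu,\gamma(\mu))\in E_j$ for all large $j$.

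**Upper bound.** Let $\|(\beta_0,w)\|\le1$. By (7) and Theorem 2.1(i), the number computed from an open lock $\alpha$ differs from its coefficient by at most

$$\varepsilon_\alpha+M_\alpha\|\zeta_\alpha\|/\sigma_\alpha.$$

By (6) these bounds have summable expectations, so they tend to zero almost surely. Step 1 therefore recovers exactly every coefficient with infinitely many open locks.

By (F1) and Lemma 2.2(iii), almost surely $\Theta'$ is recovered exactly and $U\subset\{1\}\cup\bigcup_lH_l$. Thus $|U\cap[1,J]|$ is at most a nonrandom constant times $J^\omega$. This includes the case $\omega=0$, where every $H_l$ is empty.

The set $U$ and the cutoff $J$ depend only on $X_1$, while the moment estimates use the other observations. By (2) and (3), the conditional risk of Step 2 is at most a constant times

$$|U\cap[1,J]|/n+J^{-2r}.$$

Comparison with the admissible cutoff $\lceil n^{1/(2r+\omega)}\rceil$ shows that this is $O(n^{-\gamma(\mu)})$.

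By (2), the risk of Step 3 is at most

$$\frac{\kappa_\mu}{n-1}\sum_\alpha D_\alpha\,\mathbb E\|Y_{1\alpha}\|^2\le\frac{2\kappa_\mu}{n-1}\sum_\alpha D_\alpha\big(\|T\|^2\|S_\alpha\|^2+\mathbb E\|\zeta_\alpha\|^2\big).$$

This is $O(1/n)$ by (5) and (6). All bounds are uniform over the unit ball, so the estimator has maximal risk $O(n^{-\gamma(\mu)})$.

**Lower bound.** Since $\mathfrak M_n$ does not increase with $n$, we may assume that $n$ is large. If $\omega=0$, let $H=\{1\}$. If $\omega>0$, let $H=H_l$, where $2^l\le n^{1/(2r+\omega)}<2^{l+1}$. In the second case every $j\in H$ satisfies $2^j\ge n$ and, by (F2), $\mu\in G_{1j}$. In both cases,

$$|H|/n\asymp n^{-\gamma(\mu)},\qquad \sum_{j\in H}\tau_j^{-1}=O(n). \tag{10}$$

Put $t_n=c/\sqrt n$ for a small constant $c\in(0,1]$. We use the following prior. The coefficients $\theta_{1j}$, $j\in H$, are independent and uniform on $\{-t_n,t_n\}$, and

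$$\beta_0=\sum_{j\in H}\theta_{1j}\tau_j^{-1/2}\,e\otimes\psi_j.$$

Independently, each $w_\alpha$ is uniform on the centered cube of side $2\varepsilon_\alpha/\sqrt{q_\alpha}$. Then $\|w\|^2\le\sum_\alpha\varepsilon_\alpha^2\le1/2$. By (10), $\|\beta_0\|_{K_0}^2\le1/2$ for small $c$. So the prior is supported on the unit ball.

We give the statistician the predictors $X_i$, the curves $(T\beta_0)Z_i+\epsilon_i$, and all the noiseless lock outputs $\Lambda_\alpha(\theta_{kj},w_\alpha)Z_i^{(D_\alpha)}$. The original data are a function of these. Consider two sign patterns that differ only at $j\in H$, with $w$ integrated out. Given the predictors, the curves and the outputs of the different locks are independent. Their contributions to the total variation distance can therefore be bounded separately and added.

*The curves.* By (A2), their mean Kullback–Leibler divergence is $2nt_n^2\|\Sigma^{-1/2}e\|^2$. By Pinsker's inequality they contribute at most $c\|\Sigma^{-1/2}e\|$, which is at most $1/4$ for small $c$.

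*Locks not attached to $\theta_{1j}$.* Their outputs have the same law under both patterns. If $H=\{1\}$, this covers all locks.

*A lock $\alpha$ attached to $\theta_{1j}$.* We have $n\le2^j$ and $\mu\in G_{1j}$, and $\mathcal L_\alpha$ contains every subspace of each of its members. So the span $L$ of $Z_1^{(D_\alpha)},\dots,Z_n^{(D_\alpha)}$ belongs to $\mathcal L_\alpha$, except on an event of probability at most $\varepsilon_\alpha$. When it does, Theorem 2.1(ii) shows that the $n$ outputs are a fixed function of $w_\alpha-\theta_{1j}w_L$. Under the two patterns, this vector is uniform on two cubes that differ by the shift $2t_nw_L$. Their total variation distance is at most

$$\frac{2t_n\|w_L\|_1\sqrt{q_\alpha}}{2\varepsilon_\alpha}\le\varepsilon_\alpha.$$

The total distance is thus at most $1/4+2\sum_\alpha\varepsilon_\alpha=1/2$.

We finish with Assouad's argument. Since $(x-t_n)^2+(x+t_n)^2\ge2t_n^2$ for all $x$, every estimator of $\theta_{1j}$ has Bayes risk at least $t_n^2/2$. The $\theta_{1j}$ are orthonormal coordinates of $\Theta$. Hence, by (10),

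$$\mathfrak M_n(K,\mu)\ge|H|t_n^2/2\asymp n^{-\gamma(\mu)}.\qquad∎$$

### S.6 Proof of Corollary 3.3

The set

$$G(K)=\bigcup_N\bigcap_n\{\mu:\mathfrak M_n(K,\mu)\ge n^{-\gamma_0}/N\}$$

is $F_\sigma$ by Theorem 3.1(ii). It is closed under averaging by Theorem 3.1(i).

Conversely, let $\gamma=\gamma_0$ on $G$ and $\gamma=1$ elsewhere. Then (a) holds, and the epigraph $(G\times[\gamma_0,1])\cup(\mathcal P\times\{1\})$ is $F_\sigma$. Apply Theorem 3.2. ∎

### S.7 Proof of Theorem 3.4

Project the responses onto the first $p$ eigenfunctions of $\Sigma$ with positive eigenvalues, or onto all of them if there are fewer. Let $M$ be the minimax risk under $\nu$ for these projected data. By (8), the mean square of the discarded part of a response is at most $1+\varsigma$ times the sum of the discarded eigenvalues. Lemma S.1 gives $\limsup_pM\le\mathfrak M_n(K,\nu)$. It therefore suffices to prove that $\mathfrak M_n(K,\mu)\le40(1+\kappa_\mu\varsigma)M$.

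After standardization, the projected responses are $\tilde Y_i=F(\beta)Z_i+\tilde\epsilon_i$. Here $\tilde\epsilon_i$ is standard Gaussian, $F$ is linear, and $\|F(\beta)\|_{\rm op}^2\le\varsigma$ on the unit ball. Define operators $\Gamma$ and $\Omega$ on $\mathcal H(K)$ by

$$\langle b,\Gamma b\rangle_K=\|Tb\|^2,\qquad \langle b,\Omega b\rangle_K=n\|F(b)\|_{\rm HS}^2+\|b\|_K^2.$$

Fix $\lambda>2M$. Since $\Gamma$ is compact, the positive part of $\Omega^{-1/2}(\Gamma-\lambda)\Omega^{-1/2}$ has finite rank. Let its positive eigenvalues be $d_j$, with orthonormal eigenvectors $\Omega^{1/2}b_j$, and put $\bar d=\sum_jd_j$. For every $b\in\mathcal H(K)$,

$$\|Tb\|^2\le\lambda\|b\|_K^2+\sum_jd_j\langle\Omega b_j,b\rangle_K^2. \tag{11}$$

We first show that $\bar d\le8M$, assuming $\bar d>0$. On the span of the $b_j$ we have $\|Tb\|^2\ge\lambda\|b\|_K^2$. Choose a basis $b_j'$ of this span that is orthonormal for $\Omega$ and orthogonal for $\Gamma$. Then

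$$B:=\sum_j\|Tb_j'\|^2=\sum_j\|Tb_j\|^2\ge\bar d.$$

With $t^2=\min\{1/4,\lambda/B\}$, the functions $t\sum_j\pm b_j'$ lie in the unit ball. Neighboring sign patterns have Kullback–Leibler divergence at most $2t^2$, and hence total variation distance at most $1/2$. Assouad's argument gives

$$M\ge t^2B/2\ge\min\{\bar d/8,\lambda/2\}.$$

As $\lambda>2M$, this forces $\bar d\le8M$.

Now let the scores have law $\mu$. For a finite-rank operator $Q$, independence of the scores gives

$$\operatorname{var}(Z_1^\top QZ_1)=(m_4(\mu)-1)\sum_aQ_{aa}^2+\sum_{a<b}(Q_{ab}+Q_{ba})^2\le\kappa_\mu\|Q\|_{\rm HS}^2.$$

So the statistic $V_j=\sum_i\langle\tilde Y_i,F(b_j)Z_i\rangle$ has variance at most $(1+\kappa_\mu\varsigma)n\|F(b_j)\|_{\rm HS}^2$. As an estimator of $\langle\Omega b_j,\beta\rangle_K$, it has squared bias at most $\|b_j\|_K^2$. Its mean squared error is therefore at most $1+\kappa_\mu\varsigma$.

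Let $\hat\beta$ minimize $\sum_jd_j(V_j-\langle\Omega b_j,b\rangle_K)^2$ over $\|b\|_K\le1$. Applying (11) to $\hat\beta-\beta$ and using the triangle inequality gives

$$\mathbb E\|T(\hat\beta-\beta)\|^2\le4\lambda+4(1+\kappa_\mu\varsigma)\bar d.$$

Letting $\lambda\downarrow2M$ proves the stated bound.

For the last assertion, take $K,\mu,\nu$ from Section 4.1 with $\mathfrak M_n(K,\mu)/\mathfrak M_n(K,\nu)\to\infty$. Add to the error an independent Gaussian process with covariance $\sigma^2\int K((t,s),(t',s))\,ds$. By the reproducing property and the Cauchy–Schwarz inequality, (8) now holds with $\varsigma=c_1/\sigma^2$. Added noise cannot reduce a minimax risk. By Lemma S.1, for each fixed $n$ both risks thus converge to their original values as $\sigma\to0$. Their ratio is therefore unbounded over $n$ and $\sigma$. ∎
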